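# Jamming Can Rule Out Perfect Secrecy in Key-Cast over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayyari and Langberg showed that, over disjoint paths attacked by an active adversary, weak secrecy can be upgraded to perfect secrecy at no cost in rate. We show that in their node-based model this upgrade does not extend to general networks. First, we give a 14-node network with two uncompromised sources and an adversary that observes two nodes and overwrites a third, subject to the model's topological constraint. Its strong-secrecy key-capacity is 1, yet no code delivers even one perfectly secret bit with decoding error below 1/6. Second, for all $\ell$ and $d$, we give single-source networks in which every node is $d$-vertex connected and the ratio of the two capacities approaches $\ell+1$. Here the adversary observes $\ell$ nodes and jams $4\ell+1$, with either additive or overwrite errors. For these networks we also determine, to first order, the tradeoff between the key-rate and the adversary's guessing exponent. Both converses cover nonlinear codes of any blocklength and field size.

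**Index Terms:** Key-Cast, Network Coding, Adversarial Errors, Perfect Secrecy, Converse Bounds.

## I. Introduction

A key distributed through untrusted relays must withstand both eavesdropping and tampering. The usual defense against tampering is a short authentication check. Such a check costs almost no rate, but a forgery passes it with small probability. For reliability, this adds a vanishing term to the decoding error. Perfect secrecy has no such allowance, since the key must stay hidden even when a forgery succeeds.

Sayyari and Langberg [1] study key distribution, or *key-cast*, against adversaries that observe some nodes and corrupt others. A central step in their work turns the weakly secure parallel-edge scheme of Zhang et al. [2] into a perfectly secure scheme of the same rate. We ask how far this improvement extends. Can every rate that is achievable with vanishing leakage also be achieved with none?

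We give two negative answers.

First, perfect secrecy can be *infeasible* where strong secrecy has positive rate (Theorem 1). The example has two uncompromised sources, two observed nodes and one overwriting node. It uses the topological constraint of [1], under which a jammer cannot act on what is observed at its descendants. This constraint makes forgery unlikely, but the adversary can still recognize a successful forgery afterwards.

Second, a large loss remains when there is one source and every node meets the connectivity requirement of [1] (Theorem 2). With $\ell$ observed and $4\ell+1$ jammed nodes, perfect secrecy can cost a factor approaching $\ell+1$. The jammers in this converse emit only uniform noise. The loss also does not depend on demanding exactly zero leakage. In these networks, each unit of the adversary's guessing exponent costs $\ell$ units of key-rate, to first order.

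Section II reviews earlier work and Section III fixes the model. Sections IV and V present the two constructions, and Section VI concludes. Complete proofs appear in the appendices.

## II. Related Works

### A. Key-Cast

Langberg and Effros [3] introduced key-cast over noiseless networks. Colluding eavesdropping nodes are treated in [4], and jamming nodes in [1]. When every node is $d$-vertex connected and $d$ exceeds a threshold set by the adversary, [1] guarantees a perfectly secret rate in terms of $d$. We instead compare two secrecy criteria on a given network.

### B. Weak, Strong and Perfect Secrecy

Weak and strong secrecy give the same rates in secret-key agreement [5] and in a large class of wireline networks [6]. For linear network codes, [6] extends the equivalence to perfect secrecy. A different pair of criteria, strong and semantic secrecy, is separated in [7] for general arbitrarily varying wiretap channels.

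### C. Active Attacks on Secrecy

Hayashi et al. [8] show that injecting additive errors does not increase the leakage of a linear network code. They also exhibit a nonlinear code for which an active attack does help.

The closest precursor of our argument is the *guessing attack* of Yang and Desmedt [9]. They break the perfect privacy of particular message-transmission protocols with feedback, and then give a protocol that resists the attack. The idea of exploiting a lucky guess is theirs. We build acyclic networks on which it limits every code.

Our codes use Shamir sharing [10] and an algebraic manipulation detection code [11]. The slicing of nodes in Section V adapts the splitting of links in [12]. The chain-rule count in Appendix B follows the pattern of key-predistribution bounds [13].

## III. System Model

We use the model of [1], with one terminal set and $\ell_{oe}=0$.

*a) Notation.* Entropies are in base $q$, and $H_b$ is the binary entropy function. For a vector $x$ over $\mathbb F_q$, let $h_\alpha(x)=\sum_{i\ge1}x_i\alpha^i$.

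*b) Network and Adversary Model.* The network is a directed acyclic multigraph. At blocklength $N$, each edge carries a vector in $\mathbb F_q^N$. As in [1], direct edges from the source count toward vertex connectivity, so a node with $d$ such edges is $d$-vertex connected.

An *attack* selects disjoint sets of at most $\ell_o$ observed nodes and at most $\ell_e$ jammed nodes. Any node other than a source may be selected. The *view* $V$ consists of the inputs of the observed nodes.

An *additive* jammer adds errors to its outgoing symbols, and an *overwrite* jammer replaces them. Our codes also tolerate an overwrite jammer that leaves some symbols intact, although our converses never use that ability.

The action at a jammed node may depend on private coins and on the inputs of observed nodes that are not its descendants. Strategies must be free of circular dependencies, so that they define an execution. To prove a code reliable and secret, it suffices to treat deterministic attacks.

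*c) Key-Codes.* The sources use finitely many independent random symbols, and all other nodes are deterministic. The key $K$ is a function of the source randomness and is uniform on a set $\mathcal K$. A code has four parameters:

- The *rate* is $R=\frac1N\log_q|\mathcal K|$.
- The *error* $\epsilon$ is the largest probability, over attacks and terminals, that the terminal does not output $K$.
- The *leakage* $\lambda$ is the largest value of $I(K;V)$.
- The *guessing exponent* $\sigma$ is defined by letting $q^{-\sigma N}$ be the largest probability of guessing $K$ from $V$.

The last two maxima range over attacks that observe no terminal. A code is *perfectly secret* if $\lambda=0$, in which case $\sigma=R$.

**Definition 1 (Key-Capacities).** $C^{\rm perf}$ is the supremum of the limiting rates of sequences of perfectly secret codes with $\epsilon\to0$. $C^{\rm str}$ is defined likewise, but requires only that the leakage in bits, $\lambda\log_2q$, tend to zero. As in [1], both $q$ and $N$ may grow.

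**Lemma 1.** *Let $V^*$ be independent of $K$. Suppose that, outside an event $E$ of probability $\delta$, the view equals a fixed function of $V^*$. Then $I(K;V)\le H_b(\delta)+\delta RN$.*

*Proof:* We have $I(K;V)\le I(K;V^*)+H(\mathbf 1_E)+I(K;V\mid V^*,\mathbf 1_E)$. The first term is zero, and only the event $E$ contributes to the last. ∎

## IV. A Two-Source Network Without Perfectly Secret Keys

The instance $\mathcal I_0$ has sources $s_1,s_2$ and terminals $t_1,t_2$. There is one edge $s_1\to t_1$ and there are two edges $s_2\to t_2$. The rest of the network consists of two identical *branches*. Each branch has its own five relays $u,a,b_1,b_2,w$, connected as follows.

| Node | Outgoing edges in a branch |
|---|---|
| $s_1$ | to $a,b_1,b_2$ |
| $s_2$ | to $a,w$, and two edges to $u$ |
| $u$ | to $a,b_1,b_2$ |
| $a$ | to $b_1,b_2,w$ |
| $b_1,b_2$ | to $w$ |
| $w$ | to $t_2$ |

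**Theorem 1 (Two-source setting).** *Consider $\mathcal I_0$ under overwrite jamming with $\ell_o=2$ and $\ell_e=1$. Then $C^{\rm str}=1$, while every perfectly secret code with $|\mathcal K|\ge2$ has $\epsilon\ge1/6$. In particular, $C^{\rm perf}=0$.*

*Proof sketch:* In each branch, $s_1$ splits the key among $a,b_1,b_2$, which encrypt their shares with pads from $s_2$. The pads of $b_1,b_2$ travel through $u$, and the keys that authenticate them travel through $a$. Since $a$ is a descendant of $u$, a jammer at $u$ can rarely forge a pad.

For the converse, the adversary makes $u$ behave as if $s_2$ had drawn a fixed value. At $a$, it sees whether this pretense agrees with the real message of $s_2$. If it does, the adversary can run the decoder of $t_2$ on what it sees at $w$. Appendix A gives the details. ∎

**Remark 1 (Role of the topological order).** Our code sends nothing on the edge $u\to a$. Yet if this edge is deleted, the adversary can guess the key of any code with probability at least $1-3\epsilon$ (Appendix A). The same attack is available on $\mathcal I_0$ itself to an adversary that ignores the topological order, a model proposed for future study in [1].

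The terminals of $\mathcal I_0$ do not meet the connectivity hypotheses of [1], which guarantee a positive perfectly secret rate. We next turn to networks that meet them.

## V. Single-Source Key-Cast in $d$-Vertex Connected Networks

Fix $\ell,d\ge1$, let $m=\ell+1$, and let $n>15\ell+3$. Besides the source $s$, the instance $\mathcal I_n$ has the following *main* nodes, where $i$ ranges over $[m]$:

- The *first layer* consists of a node $v$ and disjoint sets $U_i$ of $3\ell+1$ further nodes each. Two members of $U_i$ are named $p_i$ and $w_i$.
- There are relays $y_i,c_i$ and terminals $t_i$.
- There is a set $Z$ of $2\ell+1$ *alarm relays*.

There are also $n$ *slices*. For each $i$, each slice has its own copy of a *monitor* $o_i$, a *decoder* $e_i$, and three *gates* $g_i^v,g_i^p,g_i^w$. These copies can be attacked like any other node.

A *wide link* consists of $n$ edges per slice, hence $n^2$ edges in all. If an endpoint is a monitor, decoder or gate, the edges of each slice attach to that slice's copy. For each $i$, the wide links are:

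- one from $s$ to each first-layer node (in total, not per $i$);
- one from each node of $U_i$ to $o_i$, then $3\ell+1$ from $o_i$ to $e_i$, and one from $e_i$ to $t_i$;
- $v\to g_i^v\to y_i\to c_i$, together with $p_i\to g_i^p\to y_i$ and $w_i\to g_i^w\to c_i$;
- $c_j\to e_i$ for all $j$, and $y_j\to e_i$ for all $j\ne i$.

The remaining edges are *narrow*. One runs from every monitor copy to every node of $Z$, and one from every node of $Z$ to every gate copy. In addition, $d$ run from $s$ to every other node. Thus every node is $d$-vertex connected, and the number of narrow edges is $\tau=O(n)$. Throughout, constants in $O(n)$ depend only on $\ell$ and $d$.

**Theorem 2 (Single-source setting).** *Consider $\mathcal I_n$ with $\ell_o=\ell$ and $\ell_e=4\ell+1$, under either additive or overwrite jamming. Then*

$$C^{\rm str}=n^2+O(n),\qquad C^{\rm perf}=\frac{n^2}{\ell+1}+O(n).$$

*Moreover, every code with $\epsilon\le1/2$ satisfies*

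$$R+\ell\sigma\le n^2+3m^2\tau+\frac{\lambda}{N}+m\bigl(\epsilon R+H_b(\epsilon)\bigr).\tag{1}$$

*Proof sketch:* Terminal $t_i$ is normally served through $U_i$. If too many of these nodes are jammed, its monitor sends an authenticated alarm, which opens a set of standby routes. In a slice with no compromised node, the adversary can trigger only one alarm. The same share at $v$ can therefore be held in reserve for all terminals.

Noise at $Z$, however, may happen to imitate different alarms at different gates. The adversary then sees the reserves of several terminals at once. To stay secret in this event, the code must pass $m$ essentially independent reserves through $v$. Appendix B gives the details. ∎

**Remark 2 (Rate versus guessing exponent).** Time-sharing between our two codes attains every point of the segment $R+\ell\sigma=n^2$, $0\le\sigma\le R$, to within $O(n)$ and with vanishing error and leakage. Hence (1) is tight to first order. The perfectly secret code simply serves the terminals one at a time.

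## VI. Conclusion

The cost-free upgrade to perfect secrecy in [1] does not hold for general networks with jamming nodes. With two uncompromised sources and overwrite errors, perfect secrecy may be infeasible although strong secrecy is not. With one source and either error model, it may cost a factor that grows linearly with the size of the adversary.

We do not know whether the single-source ratio is bounded when $\ell_o$ and $\ell_e$ are fixed. Nor do we know whether additive errors alone can produce the infeasibility of Theorem 1.

## Appendix A: Proof of Theorem 1

### Converse

Take a code with error $\epsilon$, and let $S_1,S_2$ be the randomness of the two sources. Let $\hat K_1(S_1)$ be the output of $t_1$. Let $\hat K_2(S_1,S_2)$ be the output of $t_2$ when the last relay of the second branch is overwritten with zeros. Each differs from $K$ with probability at most $\epsilon$. From now on, relay names refer to the first branch.

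Let $D(S_2)$ be the message from $s_2$ to $a$. For each value $z$ of $S_2$, put

$$f(z)=\Pr\bigl[\hat K_2(S_1,z)\ne\hat K_1(S_1)\bigr]+\Pr\bigl[\hat K_1(S_1)\ne K\mid D(S_2)=D(z)\bigr].$$

Then $\mathbb E f(S_2)\le3\epsilon$, so we may fix $z$ with $f(z)\le3\epsilon$.

The adversary observes $a$ and $w$. It overwrites all outputs of $u$ with the values they take when $S_2=z$. The event $L=\{D(S_2)=D(z)\}$ has positive probability, is determined by the view, and is independent of $S_1$.

On $L$, the nodes $a,b_1,b_2$ receive exactly their inputs from an undisturbed run on $(S_1,z)$. The adversary sees their messages to $w$. From $z$ it computes what $s_2$ would send to $w$ and $t_2$ in that run, so it can evaluate $\hat K_2(S_1,z)$. Conditioned on $L$, this value equals $K$ with probability at least $1-f(z)\ge1-3\epsilon$.

Under perfect secrecy, the event $L$ and this guess are jointly independent of $K$. The same conditional probability is then $1/|\mathcal K|\le1/2$. Hence $\epsilon\ge1/6$.

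For Remark 1, suppose that the adversary sees $D(S_2)$ before acting at $u$. It chooses $z$ to minimize $f$ subject to $D(z)=D(S_2)$. Its guess then fails with probability at most $\mathbb E f(S_2)\le3\epsilon$.

### Encoding

Let $K\in\mathbb F_q^n$, where $q>n+2$ is prime. Source $s_1$ sends $K$ to $t_1$, draws a uniform $\xi\in\mathbb F_q$, and forms

$$\mu=\bigl(K,\ \xi,\ \xi^{n+2}+h_\xi(K)\bigr).$$

Call vectors of this form *valid*. For fixed $K$ and fixed $e\ne0$, the vector $\mu+e$ is valid with probability at most $(n+1)/q$ [11]. Indeed, validity is a nontrivial polynomial equation in $\xi$ of degree at most $n+1$.

The following is done in each branch with fresh randomness. Source $s_1$ draws $x_0,x_1,x_2$ uniformly subject to $x_0+x_1+x_2=\mu$, and sends them to $a,b_1,b_2$ respectively. Source $s_2$ draws uniform pads $r_0,\dots,r_3\in\mathbb F_q^{n+2}$ and uniform symbols $\alpha_k,\gamma_k$ for $k=1,2$. It sends

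- $r_0$ and both pairs $(\alpha_k,\gamma_k)$ to $a$;
- both tagged pads $\bigl(r_k,\ h_{\alpha_k}(r_k)+\gamma_k\bigr)$ to $u$;
- $r_3$ to $w$, and $r_0+r_1+r_2+r_3$ to $t_2$.

Write $y_k=x_k+r_k$ for $k=0,1,2$. Relay $u$ forwards the $k$-th tagged pad to $b_k$, and sends zeros to $a$. Relay $a$ ignores its edge from $u$. It forwards $(\alpha_k,\gamma_k)$ to $b_k$ and sends $y_0$ to $w$.

If the tag verifies, $b_k$ sends $x_k$ plus the received pad. Otherwise it sends zero. Relay $w$ sends the sum of $r_3$ and the three vectors it receives from relays.

### Decoding

For each branch, $t_2$ subtracts the sum of the pads. It outputs the key in the first valid result.

### Security Proof

For a branch and $k\in\{0,1,2\}$, let $A_k$ list all its shares, pads and authentication keys except $x_k$. Let $B_k$ be the same list with $r_k$ replaced by $y_k$. Each list is uniform given $\mu$, and the branches are independent given $\mu$. Thus any pair of lists, one from each branch, is independent of $\mu$.

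We show that the observations in a branch are determined by one list and the jammer's action. There are three cases.

1. *Relay $a$ is not observed.* Use $B_0$. It determines the intended outputs of $a$ and everything the sources send to the other four relays.
2. *Relay $a$ is observed and $w$ is not.* Some $b_k$ is unobserved, and $x_k$ reaches only $b_k$ and $w$. Use $A_k$.
3. *Both $a$ and $w$ are observed.* Use $B_1$. It determines $y_0,y_1,y_2$ and what the sources send to $a$ and $w$. This suffices unless $u$ is jammed.

Suppose that $u$ is jammed in case 3. Both observed nodes are its descendants, so its action is fixed in advance. If it leaves a tagged pad intact, $b_k$ sends $y_k$.

If it overwrites some symbols of a tagged pad, the result equals the original with probability at most $1/q$. The tagged pad is independent of $\alpha_k$, so an altered one verifies with probability at most $(n+2)/q$. Outside an event of probability at most $2(n+3)/q$, each affected $b_k$ therefore sends zero, and $B_1$ again suffices.

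The jammer's action is itself a function of the earlier observations. So, outside this event, the whole view is a function of the two lists. By Lemma 1, the leakage is $O(q^{-1}\log q)$ bits for fixed $n$.

### Decoding Error Probability

At most one branch is jammed, and an unjammed branch delivers $\mu$. Let the jammed branch deliver $\mu+e$. We claim that $(K,e)$ is independent of $\xi$.

Outside its branch, the jammer can use only $K$, by observing $t_1$, and observations in the unjammed branch. The latter are functions of one list of that branch. Given these, we consider each position of the jammer.

- *The jammer is $u$ or $a$.* Within the branch it can use observations only at $u$. The error $e$ is a function of $B_0$.
- *The jammer is $b_1$* (the case of $b_2$ is symmetric). The error depends on $y_1$ and on the inputs of at most two of $u,a,b_2$. It is a function of $A_0$ if $a$ is unobserved, of $A_2$ if $b_2$ is unobserved, and of $B_1$ otherwise.
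- *The jammer is $w$.* Its usable observations in the branch are determined by some $A_k$ with $r_3$ removed. The error depends on these and on the intended output of $w$, which is masked by $r_3$.

This proves the claim. Hence $t_2$ errs with probability at most $(n+1)/q$.

### Key-Capacity

Blocklength $N=n+6$ suffices. Letting $q\to\infty$ and then $n\to\infty$ gives $C^{\rm str}\ge1$. Since $t_1$ has a single incoming edge, Fano's inequality gives $C^{\rm str}\le1$. ∎

## Appendix B: Proof of Theorem 2

### Converse

To *scramble* a node is to make its outgoing edges deliver independent uniform noise. Adding uniform noise and overwriting with uniform noise both have this effect, so the argument covers both models.

*Step 1: Scenarios.* In *scenario $i$*, the $4\ell+1$ nodes of $U_i\cup\{y_j:j\ne i\}$ are scrambled. Run all $m$ scenarios on the same source randomness $S$, with independent noise. Define:

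- $X$, the content of the wide link $s\to v$;
- $\Xi_i$, the noise on the link $p_i\to g_i^p$ in scenario $i$;
- $\Xi_0$, all other noise in all scenarios;
- $\Theta$, the contents of all narrow edges in all scenarios, and $\Omega=(\Theta,\Xi_0)$;
- $F_i$, the content of $y_i\to c_i$ in scenario $i$;
- $G_i$, the contents of the links $g_j^w\to c_j$, $j\ne i$, in scenario $i$.

No narrow edge starts at or below a gate. Hence $\Theta$ is a function of $(S,\Xi_0)$, and $H(\Theta)\le m\tau N$. Also, $F_i$ is a function of $(X,\Theta,\Xi_i)$, and $G_i$ is a function of $(S,\Theta)$.

In scenario $i$, the outputs of $o_i$, of $g_i^w$ and of every $y_j$ with $j\ne i$ are determined by $\Omega$. The inputs of all the $c_j$, and therefore the input of $t_i$, are then determined by $(F_i,G_i,\Omega)$. Fano's inequality gives

$$H(K\mid F_i,G_i,\Omega)\le\Delta:=H_b(\epsilon)+\epsilon RN.\tag{2}$$

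*Step 2: Splicing scenarios.* Write $F_{<i}=(F_1,\dots,F_{i-1})$ and $W_i=(F_{<i},G_i)$. An adversary that observes $c_2,\dots,c_m$ in scenario 1 sees $W_1$. Therefore

$$H(K\mid W_1)\ge RN-\lambda.\tag{3}$$

For $i\ge2$, consider the attack that observes $\{c_j:j\ne i\}$ and scrambles $Z\cup\{p_j:j<i\}$. It jams at most $3\ell+1$ nodes. Couple it to the scenarios by using the same $S$ and letting $p_j$ deliver $\Xi_j$ to $g_j^p$. The noise at $Z$ is fresh. Let $L$ be the event that this noise

- equals the messages of scenario $j$ on the edges into $g_j^v$ and $g_j^p$, for every $j<i$; and
- equals the messages of scenario $i$ on the edges into $g_j^w$, for every $j\ne i$.

These requirements concern distinct edges, and the noise is uniform. So $L$ is independent of $(S,\Xi_0,\dots,\Xi_m)$ and has probability at least $q^{-\tau N}$.

On $L$, each listed gate has exactly its input from the indicated scenario. The view then contains $W_i$. By Jensen's inequality, $K$ can be guessed from $W_i$ with probability at least $q^{-H(K\mid W_i)}$. Thus $q^{-\sigma N}\ge q^{-\tau N-H(K\mid W_i)}$, that is,

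$$H(K\mid W_i)\ge(\sigma-\tau)N\qquad(2\le i\le m).\tag{4}$$

*Step 3: The bottleneck at $v$.* Expand

$$H(K\mid W_i)=I(K;\Omega\mid W_i)+I(K;F_i\mid W_i,\Omega)+H(K\mid W_i,F_i,\Omega).$$

By (2), the last term is at most $\Delta$.

The pair $(K,W_i)$ is a function of $(S,\Xi_1,\dots,\Xi_m,\Theta)$, and $\Xi_0$ is independent of $(S,\Xi_1,\dots,\Xi_m)$. So the first term is at most

$$H(\Theta)+I(K,W_i;\Xi_0)\le2H(\Theta)\le2m\tau N.$$

Since $K$ and $G_i$ are functions of $(S,\Omega)$, the middle term is at most

$$I(S;F_i\mid F_{<i},\Omega)=I(X;F_i\mid F_{<i},\Omega).$$

The equality holds because $F_i$ is a function of $(X,\Omega,\Xi_i)$, and $\Xi_i$ is independent of $(S,\Omega,F_{<i})$.

By the chain rule, these terms sum over $i$ to at most $H(X)\le n^2N$. Together with (3) and (4), this yields

$$RN-\lambda+\ell(\sigma-\tau)N\le n^2N+2m^2\tau N+m\Delta,$$

which implies (1). Using $\sigma\ge0$ bounds $C^{\rm str}$ as claimed. Using $\sigma=R$ and $\lambda=0$ bounds $C^{\rm perf}$.

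### Encoding

Let $\kappa=\ell_o+\ell_e=5\ell+1$ and $N=5\ell+3$. A *packet* is a vector in $\mathbb F_q^{nN}$, so a wide link carries one packet per slice.

*Step 1: Shares.* The source draws a uniform polynomial of degree less than $n-2\kappa$ with packet coefficients. The key consists of its top $n-3\kappa$ coefficients. Its values at $n$ distinct points are the *slice messages*. By the usual properties of Reed–Solomon codes:

- any $\kappa$ slice messages are independent of $K$;
- any $\kappa+1$ slice messages are jointly uniform;
- $K$ can be recovered despite $\kappa$ wrong slice messages.

Each slice message is Shamir-shared with a fresh polynomial of degree at most $\ell$. Every first-layer node receives its own share. Any $\ell$ shares are uniform given the message, and any $\ell+1$ determine it.

*Step 2: Routes.* Terminal $t_i$ has $3\ell+1$ *primary routes* $u\to o_i\to e_i$, one for each $u\in U_i$. It also has $2\ell+1$ *standby routes*:

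$$v\to g_i^v\to y_i\to c_i\to e_i,$$
$$p_j\to g_j^p\to y_j\to e_i,\qquad w_j\to g_j^w\to c_j\to e_i\qquad(j\ne i).$$

No main node lies on two of these $5\ell+2$ routes. Nodes other than gates always forward packets along the routes, keeping the slices separate. An open gate forwards its packet, and a closed gate sends zero.

*Step 3: Checks and alarms.* The following happens independently in each slice.

Over a narrow edge, each monitor and decoder receives its own uniform $\alpha$, along with the hashes $h_\alpha$ of the shares it should receive. This takes at most $5\ell+3$ symbols for a decoder and $3\ell+2$ for a monitor. The source also draws uniform tokens $\theta_1,\dots,\theta_m\in\mathbb F_q$. It gives $\theta_i$ to $o_i$, and all tokens to every gate. Unused symbols are zero.

If at most $\ell$ packets pass its checks, $o_i$ *raises alarm $i$* by sending $\theta_i$ to every node of $Z$. Otherwise it sends zero. Each node of $Z$ relays the $m$ symbols of the slice to all gates of that slice. A gate *hears alarm $i$* if some node of $Z$ delivers $\theta_i$ in position $i$. The gate opens exactly when it hears the alarm of a terminal on whose route it lies.

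### Decoding

Each decoder interpolates its slice message from $\ell+1$ packets that pass its checks, and sends the result to its terminal. If too few packets pass, it sends zero. The terminal then corrects up to $\kappa$ wrong slice messages.

### Decoding Error Probability

Fix an attack. Call a slice *bad* if one of its monitors, gates or decoders is observed or jammed, and *good* otherwise. At most $\kappa$ slices are bad.

Let $V_0$ consist of all source data of the bad slices and all shares of the observed first-layer nodes. Apart from $s$, the non-descendants of a node in $U_i$ are first-layer nodes and monitors. Hence all actions at nodes of $\bigcup_iU_i$ are functions of $V_0$.

Let $E$ be the event that one of the following occurs in some good slice.

1. *A wrong packet passes a check.* The arriving packet is independent of the checker's $\alpha$. Each such event has probability at most $nN/q$.
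2. *A symbol overwritten on a link into a monitor equals the symbol it replaces.* The slice message is uniform given the bad slices. The jammed node is unobserved, and $V_0$ contains at most $\ell$ shares of each good slice. The node's share is therefore uniform given $V_0$, and each such event has probability $1/q$.
3. *A gate hears an alarm that was not raised.* In that case nothing delivered by $Z$ depends on the token. Each such event has probability at most $|Z|/q$.

For fixed $n$ and $\ell$, a union bound gives $\Pr[E]=O(1/q)$.

Outside $E$, a monitor in a good slice rejects exactly the packets that the adversary tampers with. The raised alarms are thus determined by $V_0$. Raising alarm $i$ takes $2\ell+1$ jammed nodes in $U_i$. Since $\ell_e=4\ell+1$, at most one alarm is raised in the slice. If one is raised, at most $2\ell$ nodes of $Z$ are jammed, so every gate hears it.

If alarm $i$ is not raised, at least $\ell+1$ primary packets reach $e_i$ intact. If it is raised, all $5\ell+2$ routes of $t_i$ are open, and at least $\ell+1$ of them contain no jammed node. So outside $E$ every good slice is decoded correctly, and every terminal recovers $K$.

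### Security Proof

Outside $E$, the open gates of a good slice all lie on the routes of one terminal $t_i$, where $i$ is determined by $V_0$. Take $i=1$ if no alarm is raised.

Each first-layer node, and each $y_j$ and $c_j$, then receives data from at most one share of that slice. For $y_i$ and $c_i$ this is the share of $v$. For $j\ne i$, it is the share of $p_j$ at $y_j$ and the share of $w_j$ at $c_j$. The nodes of $Z$ receive only tokens and zeros from the slice.

Let $V^*$ consist of $V_0$, all tokens, and the shares just listed for the observed nodes. It contains at most $\ell$ shares of each good slice, at positions determined by $V_0$. Given all slice messages and $V_0$, the newly added shares are uniform. The shares of good slices in $V_0$ are likewise uniform given all slice messages. At most $\kappa$ slices are bad, so $V^*$ is independent of $K$.

Outside $E$, the adversary's observations and actions can be computed in order from $V^*$. Lemma 1 bounds the leakage by $O(q^{-1}\log q)$ bits.

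### Key-Capacity

The code has rate $n(n-3\kappa)$. Letting $q\to\infty$ gives $C^{\rm str}\ge n^2-O(n)$.

For perfect secrecy, use $m$ sub-blocks with the same key and otherwise fresh randomness. Send no alarms. In sub-block $i$, open exactly the gates on the routes of $t_i$, and let $t_i$ decode from that sub-block. Reliability follows as above.

In good slices, the gates now follow a fixed schedule and the remaining nodes above the decoders only forward. The view is therefore *always* a function of the variables $V^*$ of the $m$ sub-blocks. These variables are independent given $K$, and each is independent of $K$, so they are jointly independent of $K$. Hence $\lambda=0$ and $C^{\rm perf}\ge n(n-3\kappa)/m$.

For Remark 2, run the perfectly secret code on a fraction $\phi$ of the block, with key $K'$. Run the first code independently on the rest, with key $K''$. The analysis of the first code still applies when the variables $V^*$ of the perfectly secret part are added to $V_0$. Moreover, $K'$ is independent of $(V,K'')$. The key $(K',K'')$ thus has vanishing leakage, with

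$$\sigma\ge\phi\,\frac{n^2}{m}-O(n),\qquad R=\phi\,\frac{n^2}{m}+(1-\phi)n^2-O(n).$$

These points trace the claimed segment. ∎
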